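\documentclass[12pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\E{{\mathcal E}}
\def\G{{\mathcal G}}
\def\V{{\mathcal V}}
\def\W{{\mathcal W}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\Z{{\mathcal Z}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sM}{\mathsf M}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

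\title{Linear Convergence of Log-Sum Regularized Kaczmarz Algorithms without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-sum penalty is used in sparse and low-rank recovery because it is nonconvex. However, the convergence theory of log-sum regularized Kaczmarz algorithms requires parameters $\lambda<\varepsilon^2$, for which the full objective is strongly convex. In this work, we remove that restriction. For all $\lambda,\varepsilon>0$ and almost every consistent right-hand side, we prove a dichotomy. If the problem has a dual certificate, then the randomized algorithm, with any constant stepsize below an explicit bound, converges linearly in expectation to the global minimizer. If it has none, then no constant stepsize makes the algorithm converge. When $\lambda>\varepsilon^2$, we also prove finite support identification and almost sure linear convergence for every solution with a strict certificate, however sparse. We treat low-rank, adaptive and block variants. Examples show that the constant in the stepsize bound is optimal and that the result fails for cyclic sweeps.
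\end{abstract}

\section{Introduction}

The Kaczmarz algorithm \cite{kaczmarz} solves a consistent linear system by correcting the iterate against one equation at a time. Its steps are cheap and need little memory, which suits large problems in imaging and signal processing. When the equations are sampled at random, it converges linearly in expectation \cite{sv}.

Regularized variants add a thresholding step in order to select a structured solution. The sparse Kaczmarz method \cite{lwsm} uses soft thresholding, and its linear rate \cite{sl} rests on an error bound of Lai and Yin \cite{ly}. Later work gives general error bounds \cite{sltw}, acceleration \cite{tnl} and a unified framework \cite{ldy}. For tensors, the randomized algorithm was carried over to the t-product in \cite{mm}, and regularized versions appear in \cite{cq,ds,hq2}. All of these linear rates are proved for strongly convex objectives.

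The log-sum penalty $\lambda\log(1+|x|/\varepsilon)$ is a standard surrogate for the $\ell_0$ pseudo-norm, and it is a close one when $\varepsilon$ is small \cite{cwb,pst}. Henneberger and Qin \cite{hq} introduced Kaczmarz algorithms for high-order tensors whose objective $f$ is this penalty plus half the squared norm. Their Theorem~3.13 gives linear convergence in expectation under three hypotheses:
\begin{enumerate}
\item[(H1)] the minimizer has a \emph{certificate}, that is, a subgradient in the row space of the system;
\item[(H2)] $\lambda<\varepsilon^2$, so that $f$ is strongly convex;
\item[(H3)] $f$ is admissible, an error bound assumption that supplies an unspecified constant in the rate.
\end{enumerate}
The stepsize must be below $2(1-\lambda/\varepsilon^2)/\rho$, where $\rho$ depends on the tensor product. This range shrinks to nothing as $\varepsilon$ decreases to $\sqrt\lambda$.

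We are not aware of any convergence result for these algorithms when $\lambda\ge\varepsilon^2$. For $\lambda>\varepsilon^2$ the objective is nonconvex and the thresholding map jumps, so the usual descent inequality for the Bregman distance is not available. The closest work concerns other dual methods. Andersson, Carlsson and Olsson \cite{aco} describe the limit points of nonconvex dual ascent through the convex envelope. Liu et al.\ \cite{diht} study dual hard thresholding for a cardinality constrained problem without duality gap. They prove support recovery under a margin condition similar to ours, with stepsizes of order $1/k$ and sublinear rates. We obtain linear rates with a constant stepsize.

Our contributions are the following.
\begin{enumerate}
\item We show that (H2) and (H3) can be dropped. For all $\lambda,\varepsilon>0$ and almost every right-hand side, (H1) alone gives linear convergence in expectation to the global minimizer, with an explicit stepsize range and rate. Without (H1) the algorithm almost surely fails to converge (Theorems~\ref{thm:main} and~\ref{thm:dich}).
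\item Right-hand sides of very sparse tensors form a null set, so we treat them separately. For $\lambda>\varepsilon^2$, a strict certificate gives finite support identification, an almost sure linear rate, and an $O(\log(1/\eta))$ bound on the expected number of iterates with error above $\eta$. For almost every tensor with a given support, a strict certificate is also necessary for recovery.
\item We prove a low-rank counterpart (Theorem~\ref{thm:lowrank}), give a stepsize rule that needs no knowledge of the solution (Theorem~\ref{thm:adapt}), and cover block sampling.
\end{enumerate}
One case lacks a linear rate. If $\lambda=\varepsilon^2$ exactly and the support is not spanning in the sense of Section~\ref{sec:prelim}, we prove only that the mean squared errors are summable.

Section~\ref{sec:prelim} collects facts on tensors and on the log-sum function. Section~\ref{sec:alg} states the algorithms and proves the main theorems, and Section~\ref{sec:ext} contains the adaptive and block variants. Section~\ref{sec:ex} tests the hypotheses on analytic examples, and Section~\ref{sec:con} closes with open questions.

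\section{Preliminaries}\label{sec:prelim}

Calligraphic letters are real tensors, and sans-serif letters are linear maps between tensors. We write $\|\cdot\|$ for the Frobenius norm of a tensor and for the operator norm of a map, $\dagger$ for the pseudoinverse, and $[n]=\{1,\dots,n\}$. Entries $\X_j$ are labelled by a multi-index $j$. For a set $S$ of multi-indices, $\Pi_S$ sets the entries outside $S$ to zero.

\begin{definition}[\cite{qin,hq}]
Let $L(\X)=\X\times_3U_3\cdots\times_mU_m$, where $U=U_m\otimes\dots\otimes U_3$ is square and $U^*U=\rho I$ with $\rho>0$. The \textbf{faces} $X^1,\dots,X^J$ of $\X$, where $J=n_3\cdots n_m$, are the frontal slices of $L(\X)$. The \textbf{t-product} $\A*_L\X$ has faces $A^uX^u$, and the \textbf{conjugate transpose} $\A^*$ has faces $(A^u)^*$. We assume that both operations preserve real tensors, as they do for the Fourier transform and for real transforms.
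\end{definition}

We have $\ip{\X}{\Y}=\rho^{-1}\sum_u\tr((X^u)^*Y^u)$. Hence the map $\sA\X=\A*_L\X$ has adjoint $\Y\mapsto\A^**_L\Y$ and norm at most $\sqrt\rho\|\A\|$. The \textbf{row space} is $R(\A)=\ran\sA^*$.

Fix $\A\in\R^{n_1\times n_2\times n_3\times\dots\times n_m}$ with nonzero horizontal slices $\A(1),\dots,\A(n_1)$. On $\R^{n_2\times l\times n_3\times\dots\times n_m}$ define
\[
\sQ_i\X=\frac{\A(i)^**_L\A(i)*_L\X}{\|\A(i)\|^2},\qquad p_i=\frac{\|\A(i)\|^2}{\|\A\|^2},\qquad \sM=\sum_ip_i\sQ_i .
\]
These maps are self-adjoint and satisfy
\begin{equation}\label{eq:Q}
0\preceq\sQ_i\preceq\rho I,\qquad \ker\sM=\ker\sA,\qquad \ran\sQ_i\subset\ran\sM=R(\A).
\end{equation}

\begin{definition}
Put $\sM_S=\Pi_S\sM\Pi_S$. When $\sM_S\neq0$, let $\sigma_S$ be its least positive eigenvalue. For $\Z\in R(\A)$, set
\[
\|\Z\|_\dagger^2=\ip{\Z}{\sM^\dagger\Z},\qquad \|\Z\|_S^2=\ip{\Z}{\sM_S^\dagger\Z},\qquad\text{and let}\qquad
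\chi=\Big\|\sum_ip_i\sQ_i\sM^\dagger\sQ_i\Big\|.
\]
We call $S$ \textbf{spanning} if $\ran(\sA\Pi_S)=\ran\sA$.
\end{definition}

\begin{lemma}\label{lem:lin}
We have $\|\sM\|\le\chi\le\|\sum_i\sQ_i\|$. Let $\sM_S\ne0$, $\Z\in R(\A)$ and $\V=\sM_S^\dagger\Z$. Then $\Pi_S\sM\V=\Pi_S\Z$, $\ip{\V}{\sM\V}=\|\Z\|_S^2$, and
\[
\sigma_S\|\Z\|_S^2\le\|\Pi_S\Z\|^2\le\chi\|\Z\|_S^2,\qquad \|\Z\|_S\le\|\Z\|_\dagger .
\]
The last inequality is an equality if $S$ is spanning.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\ip{\X}{\sM\X}=\|\sM\X\|_\dagger^2\le\sum_ip_i\|\sQ_i\X\|_\dagger^2\le\chi\|\X\|^2$. From $p_i\sQ_i\preceq\sM$ we get $p_i\sQ_i^{1/2}\sM^\dagger\sQ_i^{1/2}\preceq I$, hence $p_i\sQ_i\sM^\dagger\sQ_i\preceq\sQ_i$. This proves the bounds on $\chi$.

The tensor $\V$ is supported on $S$, and $\Pi_S\Z\in\ran(\Pi_S\sM^{1/2})=\ran\sM_S$. Thus $\sM_S\V=\Pi_S\Z$, which gives the two identities. The bounds on $\|\Pi_S\Z\|$ hold because the positive eigenvalues of $\sM_S$ lie in $[\sigma_S,\chi]$. Next, $\Y=\Z-\sM\V$ lies in $R(\A)$ and vanishes on $S$. So $\ip{\Y}{\sM^\dagger\sM\V}=\ip{\Y}{\V}=0$, and $\|\Z\|_\dagger^2=\|\Z\|_S^2+\|\Y\|_\dagger^2$. If $S$ is spanning, then $\ran\Pi_S+\ker\sA$ is the whole space. Since $\Y$ is orthogonal to both summands, it is zero.
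\end{proof}

Thus $\chi$ is at most the squared operator norm of the system with normalized slices. For a matrix with orthogonal rows, $\sM^\dagger=\sum_i\sQ_i/p_i$ and $\chi=1$.

For $\lambda,\varepsilon>0$, let
\[
h(x)=\frac12x^2+\lambda\log\Big(1+\frac{|x|}{\varepsilon}\Big),\qquad \tau=\inf_{x>0}\frac{h(x)}{x}.
\]
Derivatives of $h$ at $0$ are taken from the right. The proximity operator of the penalty at $z$ is the set of minimizers of $h(x)-zx$. It was computed in \cite{pst}, and we derive it in the form we need.

\begin{lemma}\label{lem:prox}
There is $\xi\in[0,\tau)$, positive exactly when $\lambda>\varepsilon^2$, such that $h'$ is an increasing convex bijection from $[\xi,\infty)$ to $[\tau,\infty)$ and
\[
\argmin_x\{h(x)-zx\}=\begin{cases}\{0\},&|z|<\tau,\\ \{0,\sign(z)\xi\},&|z|=\tau,\\ \{\sign(z)(h')^{-1}(|z|)\},&|z|>\tau.\end{cases}
\]
For $x\ge\xi$ we have $x<h'(x)\le x+\tau$ and $\gamma\le h''(x)<1$, where $\gamma=1-\lambda/(\varepsilon+\xi)^2$. The constant $\gamma$ is zero if $\lambda=\varepsilon^2$ and positive otherwise.
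\end{lemma}

\begin{proof}
For $x\ge0$ put $\varphi(x)=xh'(x)-h(x)$. Then $\varphi(0)=0$, $\varphi'=xh''$ and $(h(x)/x)'=\varphi(x)/x^2$. Also $h''(x)=1-\lambda/(\varepsilon+x)^2$ increases to $1$. If $\lambda\le\varepsilon^2$, then $\varphi>0$ on $(0,\infty)$ and we take $\xi=0$. Otherwise $\varphi$ first decreases and then increases to infinity. We take $\xi$ to be its positive zero, at which $h''>0$.

In both cases $\tau=h'(\xi)$, and $h(x)\ge\tau|x|$ with equality exactly for $|x|\in\{0,\xi\}$. This settles $|z|\le\tau$. Let $z>\tau$. For $x\le\xi$ we have $h(x)-zx\ge(\tau-z)x\ge h(\xi)-z\xi$. On $[\xi,\infty)$ the function $h(x)-zx$ is strictly convex and has negative slope at $\xi$, so its stationary point there is the unique minimizer. Finally, $h'(x)-x=\lambda/(\varepsilon+x)$ is positive, convex and decreasing, and equals $\tau-\xi$ at $\xi$.
\end{proof}

Let $P(z)$ be the minimizer of least modulus. Thus $P(z)=0$ for $|z|\le\tau$, and
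\[
P(z)=\tfrac12\sign(z)\Big(|z|-\varepsilon+\sqrt{(|z|+\varepsilon)^2-4\lambda}\Big)\quad\text{for }|z|>\tau .
\]
By the lemma,
\begin{equation}\label{eq:P}
|P(z)|\le|z|,\qquad |z-P(z)|\le\tau,\qquad P(z)\ne0\ \Longrightarrow\ |P(z)|>\xi .
\end{equation}
If $\lambda<\varepsilon^2$, then $P$ is $1/\gamma$-Lipschitz on $\R$. If $\lambda>\varepsilon^2$, it jumps by $\xi$ at $\pm\tau$, and it is $1/\gamma$-Lipschitz on each of the three intervals where $\sign P$ is constant.

\section{Regularized Kaczmarz Algorithms}\label{sec:alg}

In this section we describe the sparse and the low-rank algorithms and analyze them for arbitrary $\lambda,\varepsilon>0$. We always assume that $\B\in\ran\sA$ is nonzero.

\subsection{Sparse tensor recovery}

The model of \cite{hq} is
\begin{equation}\label{eq:model}
\min_\X\ f(\X):=\sum_jh(\X_j)\quad\text{s.t.}\quad\A*_L\X=\B .
\end{equation}
Algorithm~\ref{alg} is the randomized form of \cite[Algorithm 2]{hq}, without the stopping test. The map $P$ acts on each entry.

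\begin{algorithm}[ht]
\caption{Randomized log-sum regularized Kaczmarz algorithm \cite{hq}}\label{alg}
\begin{algorithmic}
\State\textbf{Input:} $\A$, $\B$, parameters $\lambda,\varepsilon>0$, stepsize $t>0$.
\State\textbf{Initialize:} any $\Z^{(0)}\in R(\A)$, and $\X^{(0)}=P(\Z^{(0)})$.
\For{$k=0,1,2,\dots$}
\State draw $i=i(k)$ with probability $p_i$, independently of earlier draws
\State $\Z^{(k+1)}=\Z^{(k)}+t\,\A(i)^**_L\big(\B(i)-\A(i)*_L\X^{(k)}\big)/\|\A(i)\|^2$
\State $\X^{(k+1)}=P(\Z^{(k+1)})$
\EndFor
\end{algorithmic}
\end{algorithm}

For any feasible $\hat\X$, the update reads $\Z^{(k+1)}=\Z^{(k)}-t\sQ_{i(k)}(\X^{(k)}-\hat\X)$. In particular $\Z^{(k)}\in R(\A)$ for all $k$.

\begin{definition}
Write $\Z\in\partial f(\X)$ if $f(\Y)\ge f(\X)+\ip{\Z}{\Y-\X}$ for all $\Y$. A \textbf{certificate} for a feasible $\hat\X$ is a tensor $\hat\Z\in\partial f(\hat\X)\cap R(\A)$. It is \textbf{strict} if $|\hat\Z_j|\ne\tau$ for all $j$.
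\end{definition}

The existence of a certificate is hypothesis (H1). It says that $\hat\X$ minimizes $f-\ip{\hat\Z}{\cdot}$, where the linear term is constant on the feasible set. Hence $\hat\X$ is a global minimizer of \eqref{eq:model}. If the certificate is strict, Lemma~\ref{lem:prox} shows that $\hat\X=P(\hat\Z)$ and that this minimizer is unique.

Let $S$ be the support of $\hat\X$ and $x_{\min}=\min_{j\in S}|\hat\X_j|$. For a strict certificate put $\zeta=\max_{j\notin S}|\hat\Z_j|<\tau$, with $\zeta=0$ if there is no such $j$. Define
\begin{equation}\label{eq:mu}
\mu=\min\left\{\min_{j\in S}\frac{|\hat\Z_j|-\tau}{|\hat\X_j|},\ \inf_{x>\xi}\frac{h'(x)-\zeta}{x}\right\},\qquad \theta=\frac{x_{\min}}{x_{\min}+2\tau}.
\end{equation}
Since $h'(x)\ge\max\{x,\tau\}$ for $x\ge\xi$, the infimum is at least $1-\zeta/\tau$. Thus $0<\mu\le1$. The margin $\mu$ will take the place of the strong convexity constant.

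\subsection{Low-rank tensor recovery}

Let $s_a(X^u)$ be the singular values of the faces of $\X$, and consider
\begin{equation}\label{eq:lr}
\min_\X\ \frac12\|\X\|^2+\frac\lambda\rho\sum_{u,a}\log\Big(1+\frac{s_a(X^u)}{\varepsilon}\Big)\quad\text{s.t.}\quad\A*_L\X=\B .
\end{equation}
In \cite{hq} the penalty is applied to the entries of the t-SVD core instead. The two models agree for matrices, and our low-rank result concerns \eqref{eq:lr}.

The \textbf{low-rank algorithm} is Algorithm~\ref{alg} with $\Z^{(0)}=0$ and with $P$ applied to the singular values of each face, as in \cite{pst}. By odd polynomial interpolation on the singular values, $P(\Z)$ is a real linear combination of the tensors $\Z$, $\Z*_L\Z^**_L\Z$, and so on. So it is real, and it lies in $R(\A)$ when $\Z$ does.

The unique minimizer of \eqref{eq:lr} is the solution $\hat\X$ of least norm; compare \cite{ys}. Indeed, for feasible $\X$ each $\hat X^u$ is an orthogonal projector times $X^u$, so $s_a(\hat X^u)\le s_a(X^u)$. What remains to be decided is whether the algorithm reaches $\hat\X$.

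\subsection{Complexity analysis}

The numbers $\xi$ and $\tau$ are found once, from a scalar equation. After that, $P$ costs $O(1)$ operations per entry. An iteration therefore costs the same as in the convex regime: two t-products with one slice, plus $J$ matrix SVDs in the low-rank case. The number of iterations is bounded in Theorem~\ref{thm:main}.

\subsection{Convergence analysis}

Strong convexity makes $P$ cocoercive between any two points. We show that, for all parameters, this inequality survives when one of the two points is a strict certificate. We then follow the distance from $\Z^{(k)}$ to that certificate. This is a stochastic Fej\'er argument as in \cite{cp}, carried out in a norm of the kind used in \cite{lw}. The resulting count of wrong supports is in the spirit of the perceptron bound \cite{novikoff}.

\begin{lemma}\label{lem:sector}
Let $\hat x$ minimize $h(x)-\hat zx$. For $z\in\R$ put $x=P(z)$ and $d=(z-\hat z)(x-\hat x)$. Then $d\ge0$, and:
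\begin{enumerate}
\item[(i)] if $\hat x\ne0$, then $d\ge\dfrac{|\hat x|}{|\hat x|+2\tau}(z-\hat z)^2$;
\item[(ii)] if $|\hat z|>\tau$, then $d\ge\dfrac{|\hat z|-\tau}{|\hat x|}(x-\hat x)^2$;
\item[(iii)] if $|\hat z|<\tau$, then $\hat x=0$ and $d\ge x^2\displaystyle\inf_{s>\xi}\frac{h'(s)-|\hat z|}{s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding the inequalities that express the minimality of $x$ and of $\hat x$ gives $d\ge0$.

(i) If $x\hat x>0$, then $|z-\hat z|=|h'(|x|)-h'(|\hat x|)|\le|x-\hat x|$. Otherwise $|x-\hat x|\ge|\hat x|$, so $|z-\hat z|\le|x-\hat x|+2\tau\le(1+2\tau/|\hat x|)|x-\hat x|$.

(ii) By symmetry let $\hat z>\tau$, and put $c=(\hat z-\tau)/\hat x\le1$. If $x>0$ and $x\neq\hat x$, the convexity of $h'$ gives
\[
\frac{z-\hat z}{x-\hat x}=\frac{h'(x)-h'(\hat x)}{x-\hat x}\ge\frac{h'(\hat x)-h'(\xi)}{\hat x-\xi}\ge c .
\]
If $x=0$, then $\hat z-z\ge\hat z-\tau=c\hat x$. If $x<0$, then $\hat z-z\ge\hat x-x$ by \eqref{eq:P}.

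(iii) If $x\ne0$, then $|x|>\xi$ and $d\ge(h'(|x|)-|\hat z|)|x|$.
\end{proof}

Given a strict certificate, we write
\[
\E^{(k)}=\X^{(k)}-\hat\X,\quad \G^{(k)}=\E^{(k)}-\Pi_S\E^{(k)},\quad W_k=\|\Z^{(k)}-\hat\Z\|_\dagger^2,\quad V_k=\|\Z^{(k)}-\hat\Z\|_S^2 .
\]
The tensor $\G^{(k)}$ holds the false nonzero entries of $\X^{(k)}$. Let $\EE_k$ denote expectation given $i(0),\dots,i(k-1)$. Since $\B\ne0$, we have $\sM_S\ne0$. For $0<t<2\mu/\chi$ set
\begin{equation}\label{eq:q}
q=1-t\theta\sigma_S\Big(2-\frac{t\chi}{\mu}\Big).
\end{equation}
Then $0<q<1$, because $0<t(2-t\chi/\mu)\le\mu/\chi\le1/\sigma_S$ and $\theta<1$.

\begin{proposition}\label{prop:step}
If $\hat\Z$ is a strict certificate and $0<t<2\mu/\chi$, then
\begin{align}
\EE_kW_{k+1}&\le W_k-t(2\mu-t\chi)\|\E^{(k)}\|^2,\label{eq:W1}\\
\EE_kW_{k+1}&\le W_k-(1-q)V_k,\label{eq:W2}\\
\EE_kV_{k+1}&\le qV_k+2t\sqrt{\chi V_k}\,\|\G^{(k)}\|+t^2\chi\|\G^{(k)}\|^2,\label{eq:V}\\
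\mu^2\|\E^{(k)}\|^2&\le\chi W_k,\qquad \mu^2\|\Pi_S\E^{(k)}\|^2\le\chi V_k .\label{eq:err}
\end{align}
\end{proposition}

\begin{proof}
Drop the index $k$ from $\E^{(k)}$ and $\G^{(k)}$. Put $\Y=\Z^{(k)}-\hat\Z$, $\Delta=\ip{\Y}{\E}$ and $\Delta_S=\ip{\Y}{\Pi_S\E}$. Summing Lemma~\ref{lem:sector} over the entries and using Lemma~\ref{lem:lin}, we get
\begin{equation}\label{eq:sector}
\Delta\ge\mu\|\E\|^2,\qquad\Delta_S\ge\mu\|\Pi_S\E\|^2,\qquad\Delta\ge\Delta_S\ge\theta\|\Pi_S\Y\|^2\ge\theta\sigma_SV_k .
\end{equation}
By the Cauchy--Schwarz inequality, $\mu\|\E\|\le\|\Y\|$ and $\mu\|\Pi_S\E\|\le\|\Pi_S\Y\|$. With Lemma~\ref{lem:lin} this gives \eqref{eq:err}. Since $\Y\in R(\A)$, we have $\ip{\Y}{\sM^\dagger\sM\E}=\Delta$, and so
\begin{equation}\label{eq:basic}
\EE_kW_{k+1}=W_k-2t\Delta+t^2\sum_ip_i\|\sQ_i\E\|_\dagger^2\le W_k-2t\Delta+t^2\chi\|\E\|^2 .
\end{equation}
The right side is at most $W_k-t(2-t\chi/\mu)\Delta$. The two lower bounds on $\Delta$ in \eqref{eq:sector} now give \eqref{eq:W1} and \eqref{eq:W2}.

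For \eqref{eq:V}, let $\V=\sM_S^\dagger\Y$. Lemma~\ref{lem:lin} gives $\ip{\sM\V}{\Pi_S\E}=\Delta_S$ and $\|\sQ_i\E\|_S\le\|\sQ_i\E\|_\dagger$. Therefore
\begin{align*}
\EE_kV_{k+1}&=V_k-2t\ip{\sM\V}{\E}+t^2\sum_ip_i\|\sQ_i\E\|_S^2\\
&\le\big(V_k-2t\Delta_S+t^2\chi\|\Pi_S\E\|^2\big)-2t\ip{\sM\V}{\G}+t^2\chi\|\G\|^2 .
\end{align*}
The bracket is at most $qV_k$ by \eqref{eq:sector}. Finally, $\ip{\sM\V}{\G}^2\le\ip{\V}{\sM\V}\ip{\G}{\sM\G}\le\chi V_k\|\G\|^2$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\lambda,\varepsilon>0$ be arbitrary. Suppose that $\hat\X$ has a strict certificate, so that it is the unique global minimizer of \eqref{eq:model}. Run Algorithm~\ref{alg} from any $\Z^{(0)}\in R(\A)$ with $0<t<2\mu/\chi$, and let $q$ be given by \eqref{eq:q}.
\begin{enumerate}
\item[(a)] The iterates converge to $\hat\X$ almost surely and in mean square, and
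\[
\sum_{k\ge0}\EE\|\X^{(k)}-\hat\X\|^2\le\frac{W_0}{t(2\mu-t\chi)} .
\]
\item[(b)] If the support $S$ is spanning, then for all $k$,
\[
\EE\|\X^{(k)}-\hat\X\|^2\le\frac{\chi W_0}{\mu^2}\,q^k .
\]
\item[(c)] Let $\lambda>\varepsilon^2$ and let $S$ be arbitrary. The expected number of $k$ with $\sign\X^{(k)}\ne\sign\hat\X$ is at most $N=W_0/(t(2\mu-t\chi)\xi^2)$. Moreover,
\[
\sup_kq^{-k}\|\X^{(k)}-\hat\X\|^2<\infty\quad\text{almost surely.}
\]
For every $\eta>0$, the expected number of $k$ with $\|\X^{(k)}-\hat\X\|>\eta$ is at most
\begin{equation}\label{eq:count}
N+\frac2{1-q}\left[\log\Big(1+\frac{\chi W_0}{\mu^2\eta^2}\Big)+N\log\Big(1+\frac{8\xi^2}{(1-q)\eta^2}\Big)\right].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take expectations in \eqref{eq:W1} and sum over $k$. In particular $\sum_k\|\E^{(k)}\|^2$ is almost surely finite.

(b) Here $V_k=W_k$ by Lemma~\ref{lem:lin}. So \eqref{eq:W2} gives $\EE W_k\le q^kW_0$, and \eqref{eq:err} applies.

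(c) By \eqref{eq:P}, a wrong sign in any entry forces $\|\E^{(k)}\|>\xi$. The bound $N$ thus follows from (a). In particular, almost surely $\G^{(k)}=0$ for all large $k$. Fix $n$. By \eqref{eq:V}, the process
\[
q^{-k}V_k\,\mathbf 1\{\G^{(n)}=\dots=\G^{(k-1)}=0\},\qquad k\ge n,
\]
is a nonnegative supermartingale, so it is almost surely bounded. Taking the union over $n$ shows that $\sup_kq^{-k}V_k<\infty$ almost surely. The rate follows from \eqref{eq:err}, since eventually $\E^{(k)}=\Pi_S\E^{(k)}$.

To prove \eqref{eq:count}, put $v=\mu^2\eta^2/\chi$ and $\Lambda_k=\log(1+V_k/v)$. Suppose first that $\G^{(k)}=0$. Then $\|\E^{(k)}\|>\eta$ implies $V_k>v$, by \eqref{eq:err}. Jensen's inequality and \eqref{eq:V} give
\[
\EE_k\Lambda_{k+1}-\Lambda_k\le\log\Big(1-\frac{(1-q)V_k}{v+V_k}\Big)\le-\frac{1-q}2\,\mathbf 1\{\|\E^{(k)}\|>\eta\}.
\]
Suppose next that $g=\|\G^{(k)}\|>0$, so that $g>\xi$. Since $2t\sqrt{\chi V_k}\,g\le(1-q)V_k+t^2\chi g^2/(1-q)$, inequality \eqref{eq:V} gives $\EE_kV_{k+1}\le V_k+2t^2\chi g^2/(1-q)$. We use Jensen's inequality, then $t\chi<2\mu$, and then $\log(1+ab)\le a\log(1+b)$ for $a\ge1$ and $b\ge0$. This yields
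\[
\EE_k\Lambda_{k+1}-\Lambda_k\le\log\Big(1+\frac{8g^2}{(1-q)\eta^2}\Big)\le\frac{g^2}{\xi^2}\log\Big(1+\frac{8\xi^2}{(1-q)\eta^2}\Big).
\]
Take expectations and sum over $k$, using $\Lambda_k\ge0$, $V_0\le W_0$ and $\sum_k\EE\|\G^{(k)}\|^2\le N\xi^2$. The expected number of $k$ with $\G^{(k)}=0$ and $\|\E^{(k)}\|>\eta$ is then at most the second term of \eqref{eq:count}. The expected number of $k$ with $\G^{(k)}\ne0$ is at most $N$.
\end{proof}

Section~\ref{sec:late} shows that the bound in (b) can fail when $S$ is not spanning, which is why (c) takes a different form. We next show that a certificate is necessary. In particular, the algorithm cannot settle at a local minimizer that is not global.

\begin{proposition}\label{prop:nec}
With probability one the following holds for every $\Z^{(0)}\in R(\A)$ and every sequence of positive stepsizes that is eventually constant. If $\X^{(k)}$ converges, then its limit is feasible and has a certificate.
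\end{proposition}

\begin{proof}
Almost surely each index $i$ occurs with limiting frequency $p_i$. Assume this, let the stepsizes $t_n$ be eventually equal to $t$, and let $\X^{(k)}\to\bar\X$. By \eqref{eq:P} the sequence $\Z^{(k)}$ is bounded. For any feasible $\X^\circ$,
\[
0=\lim_k\frac{\Z^{(0)}-\Z^{(k)}}k=\lim_k\frac1k\sum_{n<k}t_n\sQ_{i(n)}(\X^{(n)}-\X^\circ)=t\sM(\bar\X-\X^\circ).
\]
So $\bar\X$ is feasible by \eqref{eq:Q}. Since $\Z^{(k)}\in\partial f(\X^{(k)})\cap R(\A)$ and $f$ is continuous, every cluster point of $\Z^{(k)}$ is a certificate for $\bar\X$.
\end{proof}

The gap between this necessary condition and the hypotheses of Theorem~\ref{thm:main} has Lebesgue measure zero.

\begin{theorem}\label{thm:dich}
Fix $\A$ and any $\lambda,\varepsilon>0$.
\begin{enumerate}
\item[(a)] For almost every $\B\in\ran\sA$, exactly one of the following holds.
\begin{itemize}
\item Problem \eqref{eq:model} has a minimizer with a certificate. The certificate is then strict and the support is spanning, so Theorem~\ref{thm:main}(b) gives linear convergence in expectation.
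\item For every $t>0$ and every $\Z^{(0)}\in R(\A)$, the sequence $\X^{(k)}$ almost surely has no limit.
\end{itemize}
\item[(b)] Fix a set $S$ with $\sM_S\neq0$. For almost every $\hat\X$ supported on $S$, with $\B=\sA\hat\X$, either $\hat\X$ has a strict certificate, or $\X^{(k)}\to\hat\X$ has probability zero for every $t>0$ and every $\Z^{(0)}\in R(\A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $d=\dim R(\A)=\dim\ran\sA$. Discard the finitely many proper subspaces $\ran(\sA\Pi_S)$ with $S$ not spanning. For the remaining $\B$, every feasible tensor has a spanning support.

Suppose that $\hat\Z$ is a certificate for $\hat\X$ and is not strict. It lies in one of the finitely many sets $\{\Z\in R(\A):\Z_j=\pm\tau\}$. For each choice of sign, such a set is empty or affine of dimension $d-1$, because $\tau\neq0$. Distinguish finitely many cases by recording, for every entry of $\hat\Z$, which of
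\[
(-\infty,-\tau),\quad\{-\tau\},\quad(-\tau,\tau),\quad\{\tau\},\quad(\tau,\infty)
\]
contains it, and which minimizer is taken at $\pm\tau$. In each case $\B=\sA\hat\X$ is a locally Lipschitz function of $\hat\Z$, by Lemma~\ref{lem:prox}. These $\B$ therefore have $d$-dimensional measure zero, and we discard them too. Proposition~\ref{prop:nec} completes the proof.

(b) The set $K=\{\Pi_S\Z:\Z\in R(\A),\ |\Z_j|\le\tau\text{ for }j\notin S\}$ is convex, so its boundary in $\R^S$ is null. Discard all $\hat\X$ with $|\hat\X_j|\in\{0,\xi\}$ for some $j\in S$. Discard also all $P(\W)$ such that $\W$ is on the boundary of $K$ and $|\W_j|>\tau$ for all $j\in S$. Both sets are null, the second because $P$ is locally Lipschitz away from $\pm\tau$.

Let a remaining $\hat\X$ have a certificate $\hat\Z$. Then $|\hat\Z_j|>\tau$ on $S$, and $\Pi_S\hat\Z$ is interior to $K$. So for some $c>1$ there is $\Z\in R(\A)$ with $\Pi_S\Z=c\,\Pi_S\hat\Z$ and $|\Z_j|\le\tau$ off $S$. The tensor $\Z/c$ is a strict certificate. If $\hat\X$ has no certificate, apply Proposition~\ref{prop:nec}.
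\end{proof}

We also record an error bound, which disposes of (H3) in the convex regime and is needed in Section~\ref{sec:ext}. Its proof follows the idea of \cite{ly}. Let $f^*$ be the convex conjugate of $f$, and write the Bregman distance as
\[
D(\Z)=f(\hat\X)-f(P(\Z))-\ip{\Z}{\hat\X-P(\Z)}=f^*(\Z)-\ip{\Z}{\hat\X}+f(\hat\X)\ge0 .
\]

\begin{lemma}\label{lem:eb}
Let $\hat\X$ have a certificate $\hat\Z$, strict or not. There is $\kappa>0$ such that the following hold for all $\Z\in R(\A)$, with $\E=P(\Z)-\hat\X$.
\begin{enumerate}
\item[(i)] $\kappa D(\Z)\le\ip{\E}{\sM\E}$.
\item[(ii)] If $\gamma>0$ and $P$ is $1/\gamma$-Lipschitz on the segment from $\Z$ to $\Z'=\Z-t\sQ_i\E$, then
\[
D(\Z')\le D(\Z)-t\Big(1-\frac{t\rho}{2\gamma}\Big)\ip{\E}{\sQ_i\E}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The certificates for $\hat\X$ form the polyhedron of all $\bar\Z\in R(\A)$ with $\bar\Z_j=\hat\Z_j$ on $S$ and $|\bar\Z_j|\le\tau$ off $S$. Let $\W_j=\Z_j-\hat\Z_j$ on $S$ and $\W_j=\max\{|\Z_j|-\tau,0\}$ off $S$. Hoffman's theorem \cite{hoffman} bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. So there is a certificate $\bar\Z$ with $\|\Z-\bar\Z\|_\dagger\le H\|\W\|$, where $H>0$ does not depend on $\Z$.

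Put $\Delta=\ip{\Z-\bar\Z}{\E}$. From $\bar\Z\in\partial f(\hat\X)$ we get $D(\Z)\le\Delta$. Off $S$, \eqref{eq:P} gives $(\Z_j-\bar\Z_j)\E_j\ge\W_j|\E_j|\ge\W_j^2$. With Lemma~\ref{lem:sector}(i) on $S$, this gives $\Delta\ge\theta\|\W\|^2$. Hence
\[
\Delta^2\le\|\Z-\bar\Z\|_\dagger^2\ip{\E}{\sM\E}\le H^2\theta^{-1}\Delta\,\ip{\E}{\sM\E},
\]
and we may take $\kappa=\theta/H^2$.

(ii) The function $D$ is convex, and $P(\Z)-\hat\X$ is a subgradient at $\Z$. Integration along the segment gives $D(\Z')\le D(\Z)+\ip{\E}{\Z'-\Z}+\|\Z'-\Z\|^2/(2\gamma)$. Now use $\|\sQ_i\E\|^2\le\rho\ip{\E}{\sQ_i\E}$.
\end{proof}

\begin{remark}
If $\lambda<\varepsilon^2$, then $f$ is finite and convex, so a certificate always exists, and $\gamma=1-\lambda/\varepsilon^2$. For $t<2\gamma/\rho$ the lemma gives
\[
\EE D(\Z^{(k+1)})\le\Big(1-\kappa t\Big(1-\frac{t\rho}{2\gamma}\Big)\Big)\EE D(\Z^{(k)}).
\]
This is \cite[Theorem 3.13]{hq} with $\nu=\kappa\|\A\|^2$ and without (H3). Error bounds of this kind are known for strongly convex objectives \cite{sltw}, and we claim no novelty for this case.
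\end{remark}

For the low-rank algorithm, the criterion can be read off from the singular values of the solution.

\begin{theorem}\label{thm:lowrank}
Let $\lambda,\varepsilon>0$, and let $\hat\X$ be the minimizer of \eqref{eq:lr}. Let $\Sigma$ be the set of nonzero singular values of its faces, and put $s_{\min}=\min\Sigma$. If $s_{\min}<\xi$, then for every $t>0$ the iterates of the low-rank algorithm almost surely have no limit. If $s_{\min}>\xi$, put
\[
\mu=\min_{s\in\Sigma}\frac{h'(s)-\tau}s,\qquad\theta=\frac{s_{\min}}{s_{\min}+2\tau},
\]
and let $\sigma$ be the least positive eigenvalue of $\sM$. Then for $0<t<2\mu/\chi$,
\[
\EE\|\X^{(k)}-\hat\X\|^2\le\frac{\chi\|\hat\Z\|_\dagger^2}{\mu^2}\Big(1-t\theta\sigma\Big(1-\frac{t\chi}{2\mu}\Big)\Big)^k,
\]
where $\hat\Z$ is obtained from $\hat\X$ by replacing each nonzero singular value $s$ with $h'(s)$.
\end{theorem}

\begin{proof}
Suppose that the iterates converge. The first part of the proof of Proposition~\ref{prop:nec} shows that, almost surely, the limit is feasible. It also lies in $R(\A)$, so it equals $\hat\X$. No face of an iterate has a singular value in $(0,\xi)$, and hence $s_{\min}\ge\xi$.

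Now let $s_{\min}>\xi$. By polynomial interpolation $\hat\Z\in R(\A)$, and $P(\hat\Z)=\hat\X$. We claim that $\Delta=\ip{\Z^{(k)}-\hat\Z}{\X^{(k)}-\hat\X}$ satisfies
\begin{equation}\label{eq:spec}
\Delta\ge\mu\|\X^{(k)}-\hat\X\|^2,\qquad\Delta\ge\frac\theta2\|\Z^{(k)}-\hat\Z\|^2 .
\end{equation}
Granting this, the theorem follows from \eqref{eq:basic}, which uses no property of $P$, together with $\sigma W_k\le\|\Z^{(k)}-\hat\Z\|^2\le\chi W_k$.

It suffices to prove \eqref{eq:spec} for one face. Denote the faces by $Z$, $\hat Z$ and $\hat X$, and let the $r$ columns of $V$ be an orthonormal basis of $\ran\hat X^*$. We have $P(Z)=p(ZZ^*)Z$ for a polynomial $p$, and $\sQ_i$ multiplies faces on the left. Since $\Z^{(0)}=0$, induction gives $Z=ZVV^*$ at every step. Multiplying all the matrices on the right by $V$ preserves inner products and commutes with $P$. So we may assume that they are $n_2\times r$ and that $\hat Z$ has rank $r\ge1$; the case $r=0$ is trivial.

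Let $H(Z)=\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$. As $P$ is odd, $H(P(Z))$ is obtained by applying $P$ to the eigenvalues of $H(Z)$. Let $(z_a,u_a)$ and $(\hat z_b,\hat u_b)$ be orthonormal eigensystems of $H(Z)$ and $H(\hat Z)$. We may label them so that $z_a=\hat z_a=0$ on a set $O$ of $n_2-r$ indices and $|\hat z_b|>\tau$ for $b\notin O$. As in \cite{hw}, we use the doubly stochastic weights $w_{ab}=|u_a^*\hat u_b|^2$. With $d_{ab}=(z_a-\hat z_b)(P(z_a)-P(\hat z_b))$, we have
\begin{gather*}
2\operatorname{Re}\ip{Z-\hat Z}{P(Z)-\hat X}=\sum_{a,b}w_{ab}d_{ab},\qquad 2\|Z-\hat Z\|^2=\sum_{a,b}w_{ab}(z_a-\hat z_b)^2,\\
2\|P(Z)-\hat X\|^2=\sum_{a,b}w_{ab}(P(z_a)-P(\hat z_b))^2 .
\end{gather*}
The first inequality in \eqref{eq:spec} follows from Lemma~\ref{lem:sector}(ii) for $b\notin O$, and from $zP(z)\ge P(z)^2$ and $\mu\le1$ for $b\in O$.

For the second, let $T=\sum_{b\notin O}\sum_aw_{ab}(z_a-\hat z_b)^2$. Lemma~\ref{lem:sector}(i) gives $T\le\theta^{-1}\sum_{b\notin O}\sum_aw_{ab}d_{ab}$. For $b\in O$ we have $z_a^2-2d_{ab}\le(z_a-P(z_a))^2\le\tau^2$, and the left side vanishes for $a\in O$. By double stochasticity,
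\[
\sum_{b\in O}\sum_aw_{ab}(z_a^2-2d_{ab})\le\tau^2\sum_{a\notin O,\,b\in O}w_{ab}=\tau^2\sum_{a\in O,\,b\notin O}w_{ab}\le T .
\]
Hence $2\|Z-\hat Z\|^2\le2T+2\sum_{b\in O}\sum_aw_{ab}d_{ab}\le(2/\theta)\sum_{a,b}w_{ab}d_{ab}$.
\end{proof}

\section{Extensions}\label{sec:ext}

We give two extensions. The first removes the need to know $\mu$, and the second uses several slices in each step.

\subsection{Adaptive stepsizes}

The margin $\mu$ depends on the unknown solution. Borrowing an idea of Kesten \cite{kesten} from stochastic approximation, we reduce the stepsize only when a sign changes. In step $k$ of Algorithm~\ref{alg} use
\begin{equation}\label{eq:rule}
t_k=\frac{t_0}{1+c_k},\qquad c_k=\#\{n\in[k]:\sign\X^{(n)}\ne\sign\X^{(n-1)}\}.
\end{equation}

\begin{theorem}\label{thm:adapt}
Let $\lambda>\varepsilon^2$ and $0<t_0<2\gamma/\rho$. If $\hat\X$ has a strict certificate, then almost surely the stepsizes \eqref{eq:rule} are eventually constant and $\X^{(k)}$ converges to $\hat\X$ at a linear rate.
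\end{theorem}

\begin{proof}
The stepsize $t_k$ is known before $i(k)$ is drawn. So on the event $\{t_n\le\mu/\chi\}$, inequality \eqref{eq:W1} gives $\EE_kW_{k+1}\le W_k-\mu t_k\|\E^{(k)}\|^2$ for all $k\ge n$. Taking the union over $n$, we see that $\sum_kt_k\|\E^{(k)}\|^2<\infty$ almost surely on $\{c_k\to\infty\}$. On the other hand, if the $c$-th sign change occurs at step $n$, then $\|\E^{(n)}-\E^{(n-1)}\|>\xi$, so
\[
t_{n-1}\|\E^{(n-1)}\|^2+t_n\|\E^{(n)}\|^2\ge\frac{t_0\xi^2}{2(1+c)} .
\]
The harmonic series diverges, and hence $c_k$ is almost surely bounded.

Fix $n$ and condition on the first $n$ draws. Put $\beta=t_n(1-t_n\rho/(2\gamma))>0$, and for $k\ge n$ put $D_k=D(\Z^{(k)})$ and $I_k=\mathbf 1\{c_k=c_n\}$. If $I_{k+1}=1$, then $\sign P$ is constant on the segment from $\Z^{(k)}$ to $\Z^{(k+1)}$. Lemma~\ref{lem:eb}(ii) then gives
\begin{equation}\label{eq:desc}
D_{k+1}\le D_k-\beta\ip{\E^{(k)}}{\sQ_{i(k)}\E^{(k)}} .
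\end{equation}
Decrease $\kappa$ so that $\beta\kappa<1$. By Lemma~\ref{lem:eb}(i), some index $i$ has $\ip{\E^{(k)}}{\sQ_i\E^{(k)}}\ge\kappa D_k$. Thus $\EE_k[I_{k+1}D_{k+1}]\le\bar qI_kD_k$, where $\bar q=1-\beta\kappa\min_ip_i$. The nonnegative supermartingale $\bar q^{-k}I_kD_k$ is almost surely bounded. On the event that $I_k=1$ for all $k\ge n$, \eqref{eq:desc} also gives
\[
\gamma^2\|\X^{(k+1)}-\X^{(k)}\|^2\le t_n^2\|\sQ_{i(k)}\E^{(k)}\|^2\le t_n^2\rho D_k/\beta .
\]
So on this event $\X^{(k)}$ almost surely converges at a linear rate. The union of these events over $n$ has probability one. By Proposition~\ref{prop:nec} the limit is a global minimizer, so it is $\hat\X$.
\end{proof}

The bound $2\gamma/\rho$ depends only on $\lambda$, $\varepsilon$ and $L$. For $\lambda<\varepsilon^2$ the same expression is the stepsize bound of \cite{hq}.

\subsection{Block Kaczmarz algorithms}

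Let $T_1,T_2,\dots$ be finitely many nonempty subsets that cover $[n_1]$, overlapping or not. At each step draw $T_i$ with a fixed probability $p_i>0$, and replace the slices $\A(i),\B(i)$ by the subtensors $\A(T_i),\B(T_i)$. Define $\sQ_i$, $\sM$ and $\chi$ accordingly. Our proofs use the sampling only through independence and \eqref{eq:Q}, and both still hold. Hence Theorems~\ref{thm:main}, \ref{thm:dich}, \ref{thm:lowrank} and~\ref{thm:adapt} hold for these block algorithms as stated. With a single block, we obtain deterministic results for the linearized Bregman iteration with log-sum thresholding.

\section{Examples}\label{sec:ex}

In this section we show that strict certificates occur in a standard recovery setting, and that three features of Theorem~\ref{thm:main} cannot be removed. All examples are analytic. They use a matrix $A$ and a vector unknown, so that $\rho=1$, and any fixed $\lambda>\varepsilon^2$.

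\subsection{Gaussian measurements}

Let $A\in\R^{n_1\times n_2}$ have independent standard normal entries, with $n_2\ge2$. Fix $\hat\X$ with $s$ nonzero entries and $x_{\min}>\xi$, and suppose that
\[
n_1\ge64\big(\sqrt s+\|\hat\X\|/\tau\big)^2\log n_2 .
\]
We claim that, with probability at least $1-2/n_2-e^{-n_1/32}$, there is a strict certificate with $\zeta\le\tau/2$.

Let $A_S$ consist of the columns indexed by $S$, and put $w_j=\sign(\hat\X_j)h'(|\hat\X_j|)$ for $j\in S$. Following Fuchs \cite{fuchs}, take $\hat\Z=A^Ty$ with $y=A_S(A_S^TA_S)^{-1}w$. The least singular value of $A_S$ is below $\sqrt{n_1}-\sqrt s-u$ with probability at most $e^{-u^2/2}$ \cite[Theorem II.13]{dsz}. As $n_1\ge16s$, it is at least $\sqrt{n_1}/2$ except with probability $e^{-n_1/32}$. In that case $\|y\|\le2(\|\hat\X\|+\tau\sqrt s)/\sqrt{n_1}$. Given $A_S$, each $\hat\Z_j$ with $j\notin S$ is centered normal with variance $\|y\|^2$. It exceeds $\tau/2$ in modulus with probability at most $2\exp(-\tau^2/(8\|y\|^2))\le2/n_2^2$, which proves the claim.

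If the nonzero entries have modulus between $2\tau$ and a fixed multiple of $\tau$, then $O(s\log n_2)$ equations suffice, and $\mu,\theta\ge1/2$ however large $\lambda/\varepsilon^2$ is. The other side of the dichotomy also occurs: the scalar equation $x=b$ has no certificate when $0<b<\xi$.

\subsection{The stepsize bound}\label{sec:step}

For the scalar equation $x=b$ with $b>\xi$, we have $\chi=1$ and $\mu=(h'(b)-\tau)/b$, which tends to $1$ as $b\to\infty$. By \eqref{eq:P}, $|z^{(k+1)}|\ge(t-1)|z^{(k)}|-t(\tau+b)$. So for $t>2$ the iterates diverge from distant starting points. The constant $2$ in $t<2\mu/\chi$ therefore cannot be increased.

The dependence on $\mu$ is also right for small margins. Let $0<\delta<\gamma\xi$, $b>\xi$ and $c=h'(b)/(\tau-\delta)$, and take the rows and solution
\begin{equation}\label{eq:ex}
a_1=(c,1,1),\qquad a_2=(0,1,-1),\qquad\hat\X=(b,0,0).
\end{equation}
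The rows are orthogonal, so $\chi=1$, and $(\tau-\delta)a_1$ is a strict certificate. For $x\ge\xi$ we have $h'(x)-\tau+\delta\ge\gamma(x-\xi)+\delta\ge\delta x/\xi$, with equality at $\xi$. Hence $\mu=\delta/\xi$ for large $b$.

For $x>\xi$ put $y_1=h'(b-x/c)/c$, $y_2=h'(x)-y_1$ and $\Z^\pm=y_1a_1\pm y_2a_2$. As $b\to\infty$ and $x\downarrow\xi$, we have $y_1\to\tau-\delta$ and $y_2\to\delta$. So eventually
\[
P(\Z^+)=(b-x/c,\,x,\,0),\qquad P(\Z^-)=(b-x/c,\,0,\,x).
\]
Both vectors satisfy the first equation. With $t=4y_2/x$, a step on the second equation exchanges $\Z^+$ and $\Z^-$, so the iterates started there almost surely have no limit. This stepsize tends to $4\delta/\xi=4\mu/\chi$. Thus, for arbitrarily small $\mu$, the bound is within a factor of two of the best possible.

\subsection{Supports that are not spanning}\label{sec:late}

Fix a system \eqref{eq:ex}, a stepsize $t<\min\{\gamma,2\mu\}$, and $w_0\in(\tau/c,\tau-\delta)$. Start from $\Z^{(0)}=w_0a_1+ya_2$ with $0\le y\le\tau$. While the last two entries of the iterate vanish, the second row changes nothing, and the first row updates the coefficient of $a_1$ by
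\[
w_n=w_{n-1}+\frac{tc\,(b-P(cw_{n-1}))}{c^2+2}.
\]
Since $t<\gamma$, the numbers $w_n$ increase strictly and stay below $\tau-\delta$. If $y=\tau-(w_{n-1}+w_n)/2$, the second entry first becomes nonzero at the $n$-th draw of row $1$. At that moment the error exceeds $\xi$.

For fixed $k\ge1$, the events ``$i(k-1)$ is the $n$-th draw of row $1$'', for $n\in[k]$, have total probability $p_1$. One of them has probability at least $p_1/k$, so
\[
\sup_{0\le y\le\tau}\EE\|\X^{(k)}-\hat\X\|^2\ge\frac{p_1\xi^2}k .
\]
Hence no geometric bound on the mean squared error holds uniformly over this bounded set of starting points.

\subsection{Cyclic sweeps}

In the convex regime, cyclic sweeps converge under the same stepsize bound as random sampling \cite[Theorem 3.10]{hq}. This fails for $\lambda>\varepsilon^2$. Take the rows $(1,1)$, $(1,1)$, $(3,4)$ in this order. For small $s>0$ put
\[
\Z^-=(\tau-s,\,h'(5\xi)),\qquad\Z^+=\Z^-+2s(1,1),\qquad r=\tfrac12\ip{(1,1)}{P(\Z^+)-P(\Z^-)} .
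\]
Then $r\downarrow\xi/2$ as $s\downarrow0$. Let $\hat\X=P(\Z^-)+r(4,-3)=(4r,\,5\xi-3r)$ and $\B=A\hat\X$. For small $s$, both entries of $\hat\X$ lie in $[2\xi,4\xi]$. The row space is $\R^2$, so $\hat\X$ has a strict certificate with $\mu\ge(h'(2\xi)-\tau)/(4\xi)$.

Take $t=4s/r$. The first row has residual $r$ at $P(\Z^-)$ and moves $\Z^-$ to $\Z^+$. The second has residual $-r$ at $P(\Z^+)$ and moves it back. The third has residual zero at $P(\Z^-)$. So the cyclic iterates are periodic and not constant. As $s\downarrow0$ the stepsize tends to zero, while $\mu/\chi$ stays bounded below. No condition of the form $t<C\mu/\chi$ with $C>0$ ensures convergence of cyclic sweeps.

\section{Conclusion}\label{sec:con}

We have extended the linear convergence theorem for the randomized log-sum regularized Kaczmarz algorithm from $\lambda<\varepsilon^2$ to all parameters. For almost all data, the existence of a dual certificate decides whether the algorithm can converge, and the margin of the certificate replaces strong convexity in the stepsize and the rate. The analysis also covers a low-rank model, block sampling and an adaptive stepsize.

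Three questions remain open. The first is whether the rate is linear when $\lambda=\varepsilon^2$ and the support is not spanning. The second is what happens on the null set of data that have a certificate but no strict one. The third is whether the factor $\chi$ in the stepsize bound can be reduced for coherent systems.

\end{document}
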